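# Uniform and Pointwise Convergence of Optimal Adaptive Fourier Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adaptive Fourier sums of real $2\pi$-periodic functions whose Takenaka-Malmquist zeros, apart from one fixed at the origin, minimize the $L^2$ error. These sums are the best least squares approximations by trigonometric rational functions. We prove that they converge uniformly for every continuous function. For each fixed $\theta<1$, the uniform error of the $N$-th sum is at most a constant times the error of best uniform approximation by trigonometric polynomials of degree $\theta N$. Thus the logarithm in Lebesgue's classical inequality disappears. For $\theta=1$ the estimate is false. For every real function in $L^2$, the optimal sums converge almost everywhere and are bounded at each point by a maximal function. The proofs rest on a nonlinear exchange of zeros. From the first order conditions alone we also show that an $H^2$-optimal reduced model of a stable scalar system has $H^\infty$ norm at most $5/4$ times that of the system.

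**Keywords** Adaptive Fourier sum · Takenaka-Malmquist basis · Best rational approximation · Lebesgue inequality · Almost everywhere convergence · Model reduction

**Mathematics Subject Classification** 41A20 · 42A20 · 42C10 · 30H10 · 93B11

## 1 Introduction

This paper concerns the convergence of adaptive Fourier sums with optimally chosen basis functions. Plonka and Pototskaia [12] showed that such sums can converge much faster in $L^2$ than classical Fourier sums. They also used the Adamjan-Arov-Krein (AAK) theory to compute good zeros for the basis. Their estimates give no information about the error at individual points.

We first fix some notation. Let $\mathbb D$ be the open unit disk and $\mathbb T$ the unit circle, and regard $2\pi$-periodic functions as functions of $z=e^{it}$. We write $\int\phi$ for the mean of $\phi$ over $\mathbb T$, $\langle\phi,\psi\rangle=\int\phi\overline\psi$, and $\|\cdot\|_p$ for the norm of $L^p=L^p(\mathbb T)$. The Hardy spaces are denoted by $H^p$. For $a_1,\dots,a_N\in\mathbb D$ let
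$$b_a(z)=\frac{z-a}{1-\overline az},\qquad B=b_{a_1}\cdots b_{a_N}.$$
The Blaschke product $B$ determines the orthonormal Takenaka-Malmquist functions
$$B_0=1,\qquad B_\ell=\frac{\sqrt{1-|a_\ell|^2}\;z}{1-\overline{a_\ell}z}\,b_{a_1}\cdots b_{a_{\ell-1}},\quad \ell=1,\dots,N.$$
In the notation of [12], the zeros are $z_0=0$ and $z_\ell=\overline{a_\ell}$. For real $f\in L^2$ the adaptive Fourier sum is
$$f_B=\int f+2\operatorname{Re}\sum_{\ell=1}^N\langle f,B_\ell\rangle B_\ell .$$
The choice $B=z^N$ gives the classical sum $S_Nf$.

We call $B$ *optimal* if it minimizes $\|f-f_B\|_2$ among all Blaschke products of degree $N\ge1$. Optimal products exist but need not be unique, see [1, Sect. 3]. We write $f_N$ for any optimal sum and put $\rho_N=\|f-f_N\|_2$. Equivalently, $f_N$ is a best $L^2$ approximation of $f$ by quotients of real trigonometric polynomials of degree at most $N$ with positive denominator. Finally, $E_x(f)_p$ denotes the $L^p$ distance from $f$ to the trigonometric polynomials of degree at most $x$.

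Classical sums satisfy Lebesgue's inequality $\|f-S_Nf\|_\infty\le C\log(N+1)\,E_N(f)_\infty$. The logarithm is necessary, and $S_Nf$ can diverge for continuous $f$, see [19]. Almost everywhere convergence in $L^2$ is Carleson's theorem. Optimal adaptive sums seem harder to control. They are again orthogonal projections, their poles can come arbitrarily close to $\mathbb T$, and in general all zeros change with $N$ [12, Sect. 7].

We show that they nevertheless behave better than classical sums. Our main result, Theorem 5.1, is a pointwise estimate with the following consequences.

1. For every continuous real $f$ and $0<\theta<1$,
$$\|f-f_N\|_\infty\le C_\theta\,E_{\theta N}(f)_\infty ,\tag{1.1}$$
where $C_\theta$ depends only on $\theta$. In particular, $f_N\to f$ uniformly. For $\theta=1$ the inequality fails.
2. For every real $f\in L^2$, the sums $f_N$ converge to $f$ almost everywhere, including every point of continuity. Moreover, $\|\sup_N|f_N|\|_p\le C_p\|f\|_p$ for $1<p\le\infty$.
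3. For Hölder continuous real $f$, the uniform error is bounded by a multiple of a fixed power of $\rho_N$. Exponential and root-exponential $L^2$ rates therefore carry over to the uniform norm, with a smaller constant in the exponent.

We also obtain explicit constants from the first order conditions alone. For bounded real $f$ we show $\|f_N\|_\infty\le1.436\,\|f\|_\infty$. For scalar systems, a reduced model $G_r$ satisfying the interpolation conditions of $H^2$-optimal model reduction obeys $\|G_r\|_\infty\le\frac54\|G\|_\infty$. Good $H^\infty$ behavior of such models has often been observed numerically, see [5].

Earlier convergence results are of two kinds. For prescribed zeros, Bultheel and Carrette [4] proved uniform estimates for smooth functions, and Mnatsakanyan [11] proved maximal inequalities. Both works restrict the location of the zeros. For optimal zeros, precise asymptotics are known for special functions that are analytic across $\mathbb T$, such as Markov and algebraic functions [2,3]. General lower bounds for the $L^2$ error are given in [1]. For the greedy choice of zeros we refer to [13,14]. We are not aware of an earlier uniform or pointwise convergence theorem for best $L^2$ rational approximants of arbitrary continuous or square integrable functions.

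Two results for other systems are close in spirit. One is Shadrin's uniform bound for spline projections [16]. The other is Tao's almost everywhere convergence theorem for wavelet thresholding [17]. For the trigonometric system, summing the largest terms first can lead to divergence [8].

Our approach is as follows. Let $\tau^2$ measure what a new zero can gain. Wherever $|B|$ is small, we show that one zero can be given up at a cost controlled by the local size of $f$ and of the error. This requires moving all the other zeros. By optimality the cost is at least a multiple of $\tau^2$. Hence $B$ cannot oscillate below a certain local scale, while above this scale the error is controlled by $\tau$. The choice of a scale that balances a threshold against a maximal function is modeled on the wavelet case [17].

Section 2 collects the properties of adaptive sums that we need. Section 3 derives the explicit constants. Section 4 contains the exchange argument, and Sect. 5 proves the main theorem and its consequences. Section 6 gives three examples.

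## 2 Adaptive Fourier Bases and Optimal Zeros

We use standard facts on Hardy spaces and Poisson integrals from [6]. The letter $C$ denotes positive constants that depend only on their subscripts. Let $P_a(z)=(1-|a|^2)/|z-a|^2$ and $P[\phi](a)=\int\phi P_a$. Let $\Pi$ be the orthogonal projection of $L^2$ onto $zH^2$.

For $B$ as above put $K_B=H^2\ominus BH^2$ and $Q=\prod_\ell(1-\overline{a_\ell}z)$. Then $K_B$ and $K_{zB}$ consist of the quotients $S/Q$ with polynomials $S$ of degree at most $N-1$ and $N$, respectively. The functions $B_0,\dots,B_N$ form an orthonormal basis of $K_{zB}$. Hence $f_B$ is the orthogonal projection of $f$ onto $V_B=K_{zB}+\overline{K_{zB}}$, and
$$L^2=V_B\oplus zBH^2\oplus\overline{zBH^2}.\tag{2.1}$$
It follows that
$$V_B=\{u\in L^2:\ Bu\in H^2,\ B\overline u\in H^2\}.$$
This space consists of the quotients $T/|Q|^2$ with trigonometric polynomials $T$ of degree at most $N$. Multiplying $B$ by a unimodular constant does not change these spaces.

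**Lemma 2.1** *Let $f\in L^2$ be real and $g_B=\Pi(\overline Bf)$. Then*
$$f-f_B=Bg_B+\overline{Bg_B},\qquad \|f-f_B\|_2^2=2\|g_B\|_2^2,\tag{2.2}$$
$$\|g_{Bb_c}\|_2^2\le\|g_B\|_2^2-(1-|c|^2)|g_B(c)|^2,\qquad c\in\mathbb D,\tag{2.3}$$
$$\|g_B\|_2=\min\{\|f-F\|_2:\ BF\in H^2\}.\tag{2.4}$$
*The minimum is attained at $F=f-\overline{Bg_B}$.*

**Proof** Formula (2.2) follows from (2.1). We have $g_{Bb_c}=\Pi(\overline{b_c}g_B)$. Its norm is the distance from $g_B/z$ to $K_{b_c}$, which is spanned by the Szegő kernel at $c$. This gives (2.3) with the larger number $|(g_B/z)(c)|$ in place of $|g_B(c)|$. Finally, the component of $Bf$ orthogonal to $H^2$ is $\overline{g_B}$, which gives (2.4). $\square$

We will also use a consequence of Rouché's theorem. If $\psi\in H^\infty$ and $\|\psi\|_\infty<1$, then $B-\psi$ is the product of a Blaschke product of degree $N$ and an invertible element of $H^\infty$.

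Call $B$ *locally optimal* if no sufficiently small displacement of its zeros decreases $\|f-f_B\|_2$. The next lemma is the classical double interpolation property, see [7,10,14]. We include a proof that allows multiple zeros.

**Lemma 2.2** *If $B$ is locally optimal for the real function $f\in L^2$, then $g_B\in zBH^2$. Equivalently, $\overline{Bg_B}\perp\overline B^2H^2$, or $f-f_B\perp V_{B^2}$.*

**Proof** We may assume that $g=g_B\ne0$. Put $v=\overline{Bg}$ and $F=f-v$.

The function $BF\in H^2$ has no zero in common with $B$. Otherwise $B=b_aB^\circ$ with $B^\circ F\in H^2$. Then (2.3) and (2.4) give $\|g_{B^\circ}\|_2=\|g\|_2>0$. Choosing $c$ close to $a$ with $g_{B^\circ}(c)\neq0$, we contradict local optimality by (2.3).

Now let $\psi$ be a polynomial and $F_\lambda=BF/(B-\lambda\psi)$ for small $\lambda\in\mathbb C$. The $N$ zeros of $B-\lambda\psi$ in $\mathbb D$ tend to those of $B$ as $\lambda\to0$. By (2.4), $\|f-F_\lambda\|_2$ has a local minimum at $\lambda=0$. Differentiation gives $v\perp\overline B^2\psi\,BF$. Also $v\perp\overline BH^2$.

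By Hermite interpolation at the zeros of $B$, every element of $H^2$ has the form $\psi BF+Bh$ with a polynomial $\psi$ and $h\in H^2$. Thus $v\perp\overline B^2H^2$, which means $\overline Bg\in zH^2$. The last equivalence follows from (2.1) and (2.2). $\square$

Elements of $V_I$ vary slowly where $|I|$ is close to one.

**Lemma 2.3** *Let $I$ be a finite Blaschke product and let $u\in V_I$ be real. For $1<q\le2$, $q'=q/(q-1)$ and $a\in\mathbb D$,*
$$(1-|a|^2)\,|\nabla P[u](a)|\le4\,P[|u|^q](a)^{1/q}\,\big(1-|I(a)|^2\big)^{1/q'}.$$

**Proof** Composition with $b_a^{-1}$ shows that the left-hand side equals $2|\int ub_aP_a|$. Since $Iub_a\in H^2$ vanishes at $a$,
$$\int ub_aP_a=\int\big(1-\overline{I(a)}I\big)\,ub_aP_a .$$
The first factor on the right is bounded by $2$, and $\int|1-\overline{I(a)}I|^2P_a=1-|I(a)|^2$. Hölder's inequality completes the proof. $\square$

## 3 Bounds from the First Order Conditions

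Let $B$ be a nonconstant finite Blaschke product. We call $R\in V_B$ a *double interpolant* of $\varphi\in L^2$ if
$$\varphi-R\in B^2H^2+\overline{B^2H^2}.$$
By Lemma 2.2, every locally optimal sum $f_B$ is a double interpolant of $f$.

We show that a double interpolant is a de la Vallée Poussin mean of $\varphi$. Rational means of this kind were introduced by Rusak [15] for prescribed poles. The device leading to the constant $5/4$ is due to Landau [9]. Let
$$\Lambda_1=\frac1{2\pi}\int_0^{2\pi}|1+2\cos t|\,dt=\frac13+\frac{2\sqrt3}\pi<1.436$$
be the Lebesgue constant of the first classical Fourier sum.

**Theorem 3.1** *Let $R$ be a double interpolant of $\varphi\in L^\infty$.*

1. *We have $\|R\|_\infty\le\Lambda_1\|\varphi\|_\infty$.*
2. *If $\varphi\in H^\infty$, then $\|R\|_\infty\le\frac54\|\varphi\|_\infty$.*

**Proof** Fix $\zeta\in\mathbb T$ and normalize $B$ by $B(\zeta)=1$. Put
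$$k=\frac{1-B}{1-\overline\zeta z},\qquad\beta=k(\zeta)=|B'(\zeta)|,\qquad\kappa=\frac{|k|^2}\beta .$$
The functions $k$ and $(1+B)k$ are the reproducing kernels at $\zeta$ of $K_B$ and $K_{B^2}$. Since $BH^2\perp K_B$,
$$\int Bh\,\kappa=\beta^{-1}\langle Bhk,k\rangle=0,\qquad h\in H^2.\tag{3.1}$$
For $u\in K_{zB}$ we have $uk\in K_{B^2}$, and therefore
$$\int u(1+\overline B)\kappa=\beta^{-1}\langle uk,(1+B)k\rangle=u(\zeta).$$

Together with (3.1), this shows that the real kernel $(\overline B+1+B)\kappa$ reproduces $K_{zB}$ at $\zeta$ and annihilates $B^2H^2$. The same holds for the conjugate spaces. Hence
$$R(\zeta)=\int\varphi\,(\overline B+1+B)\,\kappa.\tag{3.2}$$

We have also shown that $\int\kappa=1$ and $\int B^j\kappa=0$ for all integers $j\ne0$. Consequently,
$$\int(\phi\circ B)\,\kappa=\int\phi\qquad\text{for all }\phi\in C(\mathbb T).$$
The kernel in (3.2) therefore has $L^1$ norm $\Lambda_1$.

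If $\varphi\in H^\infty$, then (3.1) allows us to replace $\overline B+1+B$ in (3.2) by $\overline B+1+B/4=\overline B(1+B/2)^2$. The new kernel has $L^1$ norm $\int|1+z/2|^2=5/4$. $\square$

Both constants are best possible for double interpolants, as the case $B=z$, $R=S_1\varphi$ shows. We do not claim that they are best possible for optimal sums.

**Theorem 3.2** *Let $\varphi\in C(\mathbb T)$ and let $R_n$ be double interpolants of $\varphi$. If $P[R_n]\to P[\varphi]$ pointwise in $\mathbb D$, in particular if $R_n\to\varphi$ in $L^2$, then $R_n\to\varphi$ uniformly.*

**Proof** Let $\varepsilon>0$. Consider one double interpolant $R$ and one point $\zeta\in\mathbb T$, with the notation of the previous proof. The kernel in (3.2) has mean one and modulus at most $3\kappa$, and $\kappa\le4\beta^{-1}|z-\zeta|^{-2}$. If $\omega$ is the modulus of continuity of $\varphi$, then
$$|R(\zeta)-\varphi(\zeta)|\le3\,\omega(\delta)+24\,\|\varphi\|_\infty\,\beta^{-1}\delta^{-2},\qquad\delta>0.$$
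Hence there is a number $\beta_0$, depending only on $\varphi$ and $\varepsilon$, such that the error is at most $\varepsilon$ whenever $\beta\ge\beta_0$.

Let now $\beta<\beta_0$ and put $z_y=(1-y)\zeta$. We have $\beta=\sum_\ell P_{a_\ell}(\zeta)$ and $|1-\overline{a_\ell}z_y|\ge\frac12|1-\overline{a_\ell}\zeta|$. Therefore
$$1-|B(z_y)|^2\le\sum_\ell\big(1-|b_{a_\ell}(z_y)|^2\big)\le8y\beta_0 .$$
Apply Lemma 2.3 with $q=2$ to the real and imaginary parts of $R$, use Theorem 3.1, and integrate over $0<y<d$. This gives
$$|R(\zeta)-P[R](z_d)|\le C\|\varphi\|_\infty\sqrt{\beta_0d}.$$
Fix $d$ so small that the right-hand side is at most $\varepsilon$ and $|P[\varphi](z_d)-\varphi(\zeta)|\le\varepsilon$ for all $\zeta$. The harmonic functions $P[R_n]$ are uniformly bounded, so they converge uniformly on $|z|=1-d$. Thus $\limsup_n\|R_n-\varphi\|_\infty\le3\varepsilon$. $\square$

Both theorems are conformally invariant. They therefore apply to continuous-time model reduction, where the first order conditions for $H^2$ optimality are the interpolation conditions in the following statement [7,10].

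**Corollary 3.3** *Let $G$ be a bounded scalar analytic function on $\operatorname{Re}s>0$. Let $G_r$ be a nonconstant proper rational function whose poles $\mu_j$, of multiplicities $n_j$, lie in $\operatorname{Re}s<0$. Assume that $G-G_r$ vanishes to order at least $2n_j$ at each $-\overline{\mu_j}$. Then*
$$\|G_r\|_\infty\le\tfrac54\|G\|_\infty .$$
*If $G$ is continuous on the closed half-plane including $\infty$, then every sequence of such functions $G_r$ that converges to $G$ in the $H^2$ norm also converges in the $H^\infty$ norm.*

**Proof** Substitute $s=(1+z)/(1-z)$, and let $B$ have a zero of order $n_j$ at the preimage of $-\overline{\mu_j}$. Then $G_r$ becomes an element of $K_{zB}$, and $G-G_r$ an element of $B^2H^\infty$. Convergence in $H^2$ implies pointwise convergence in the half-plane. Now apply Theorems 3.1 and 3.2. $\square$

## 4 Exchange of Zeros

We now use global optimality. Throughout Sect. 4 and Sect. 5.1, $f\in L^2$ is real, $B$ is optimal of degree $N$, and
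$$g=g_B,\qquad\tau=\sup_{c\in\mathbb D}\sqrt{1-|c|^2}\,|g(c)| .$$
By (2.2) and (2.3),
$$2\tau^2\le\rho_N^2-\rho_{N+1}^2.\tag{4.1}$$
Further, $m\ge0$ is an integer, $T$ is a real trigonometric polynomial of degree at most $m$, and
$$\eta=f-T,\qquad w=|\eta|+|g|,\qquad U=P[w].$$

The following lemma is the key step. Its bound involves only $f-T$ and the error, however large $T$ may be.

**Lemma 4.1** *If $a\in\mathbb D$ and $|B(a)|\le|a|^m/6$, where $a\neq0$ if $m\ge1$, then*
$$\tau\le72\,|a|^{-m}\sqrt{1-|a|^2}\;U(a).$$

**Proof** We may assume that $g\ne0$. Put $D=|a|^{-m}\sqrt{1-|a|^2}\,U(a)>0$, $v=\overline{Bg}$ and $F=f-v$.

*1. A perturbation of $B$ that vanishes at $a$.* Let $O$ be the outer function with $|O|=\min\{1,U(a)/w\}$ on $\mathbb T$. Since $\log^+x\le x/e$, we have $|O(a)|\ge e^{-1/e}>2/3$. Let
$$k_a=\frac{1-|a|^2}{1-\overline az},\qquad\psi=\frac{B(a)}{a^m}\,\frac{O}{O(a)}\,k_a .$$
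Here $k_a(a)=1$, $|k_a|\le2$ and $\|k_a\|_2=\sqrt{1-|a|^2}$. As $|\psi|\le\frac14|O||k_a|$, we obtain
$$\|\psi\|_\infty\le\tfrac12,\qquad\|\psi w\|_2\le\tfrac14D.\tag{4.2}$$
The function $B-z^m\psi$ vanishes at $a$. By Rouché's theorem,
$$B-z^m\psi=b_aB^\circ O_1,$$
where $B^\circ$ is a Blaschke product of degree $N-1$ and $O_1$ is invertible in $H^\infty$.

*2. A competitor without a pole for the factor $b_a$.* The function
$$W=z^mB(F-T)=z^m(BF)-B(z^mT)$$
lies in $H^2$. Since $F-T=\eta-v$, we have $|W|\le w$ on $\mathbb T$, and so $|W(a)|\le U(a)$.

Fix $c\in\mathbb D$ and $\gamma\in\mathbb C$ with $|\gamma|=D$. Define $e_c=\sqrt{1-|c|^2}/(z-c)$, which has $L^2$ norm one, and
$$X=z^m\psi\,(F-T)-\frac{W(a)}{a^m}\,k_a+\gamma\,b_ae_c,\qquad\delta=\frac X{B-z^m\psi}.$$
By (4.2), $\|X\|_2\le\frac94D$ and $\|\delta\|_2\le\frac92D$. Moreover,
$$(B-z^m\psi)(F+\delta)=\Big[BF-\psi\,z^mT-\frac{W(a)}{a^m}k_a\Big]+\gamma\,b_ae_c .$$
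The bracket lies in $H^2$. It vanishes at $a$ because $\psi(a)=B(a)/a^m$. Dividing by $b_aO_1$ and multiplying by $b_c$, we find that $b_cB^\circ(F+\delta)\in H^2$.

The product $b_cB^\circ$ has degree $N$. Optimality of $B$ and (2.4) give $\|v-\delta\|_2\ge\|v\|_2$, that is,
$$2\operatorname{Re}\langle\delta,v\rangle\le\|\delta\|_2^2.\tag{4.3}$$

*3. The gain from the new pole.* On $\mathbb T$ we have $\delta=\overline BX+\overline Bz^m\psi\delta$. The first two terms of $\overline BX$ are $\overline B^2\psi W$ and a multiple of $\overline Bk_a$. Both are orthogonal to $v$ by Lemma 2.2. For the third term, Cauchy's formula gives
$$\alpha:=\langle\overline Bb_ae_c,v\rangle=\int b_ae_c\,g=\sqrt{1-|c|^2}\;b_a(c)\,(g/z)(c).$$
By (4.2),
$$|\langle\overline Bz^m\psi\delta,v\rangle|\le\|\delta\|_2\|\psi v\|_2\le\tfrac98D^2 .$$
Choose the argument of $\gamma$ so that $\gamma\alpha\ge0$. Then (4.3) yields $2D|\alpha|\le\frac{81}4D^2+\frac94D^2$. Hence
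$$\sqrt{1-|c|^2}\,|b_a(c)|\,|g(c)|\le12D\qquad\text{for all }c\in\mathbb D.$$

If $|b_a(c)|\ge1/2$, then $\sqrt{1-|c|^2}\,|g(c)|\le24D$. On the disk $|b_a(c)|\le1/2$, the quotient $(1-|c|^2)/(1-|a|^2)$ lies in $[1/3,3]$. The maximum principle for $g$ gives the bound $72D$ there. $\square$

To use Lemma 4.1 we need information on the set where $|B|$ is small. For $0<\epsilon\le1/2$ define the truncated logarithm
$$\chi_\epsilon(\xi)=\begin{cases}\log|\xi|,&|\xi|\ge\epsilon,\\ \log\epsilon+\frac12(|\xi|^2/\epsilon^2-1),&|\xi|<\epsilon.\end{cases}$$
Its gradient is Lipschitz continuous. For analytic $h$, in the sense of distributions,
$$\Delta(\chi_\epsilon\circ h)=2\epsilon^{-2}\,|h'|^2\,\mathbf 1_{\{|h|\le\epsilon\}}.\tag{4.4}$$
We denote area measure by $dA$. For $q\ge1$ and $\zeta\in\mathbb T$ let
$$M_q\phi(\zeta)=\sup_{0\le r<1}P[|\phi|^q](r\zeta)^{1/q}.$$
By the Hardy-Littlewood theorem, $\|M_q\phi\|_p\le C_{p,q}\|\phi\|_p$ for $q<p\le\infty$.

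**Theorem 4.2** *If $0<\theta<1$ and $m\le\theta N$, then $\sqrt N\,\tau\le C_\theta\|f-T\|_2$.*

**Proof** Assume $\tau>0$. Put $n=N-m\ge(1-\theta)N$, $h=B/z^m$, and
$$\Omega=\{a:\ e^{-5/n}<|a|<1,\ |h(a)|\le1/6\}.$$
We estimate the hyperbolic area of $\Omega$ from both sides.

The mean $\mu(x)=\int\chi_{1/6}(h(e^xz))$ is convex and continuously differentiable for $-5/n\le x\le0$. We have $\mu(0)=0$, and $\mu'(0)=n$ by the argument principle. Also $\mu(-5/n)\ge-\log6-\frac12>-\frac52$. Convexity gives $\mu'(-5/n)\le n/2$. By Green's formula and (4.4),
$$\frac{72}{2\pi}\int_\Omega|h'|^2\,dA=\mu'(0)-\mu'(-5/n)\ge\frac n2 .$$
On $\Omega$ we have $|a|\geq e^{-5}$, $|a|^{-m}\le C_\theta$ and $m(1-|a|)\le C_\theta$. The Schwarz-Pick lemma therefore gives
$$|h'(a)|\le\frac{|a|^{-m}}{1-|a|^2}+\frac{m|h(a)|}{|a|}\le\frac{C_\theta}{1-|a|}.$$
Consequently,
$$N\le C_\theta\int_\Omega\frac{dA(a)}{(1-|a|)^2}.$$

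On the other hand, Lemma 4.1 shows that $r\zeta\in\Omega$ implies $\tau^2\le C_\theta(1-r)\,M_1w(\zeta)^2$. Integrating along each radius, we obtain
$$\int_\Omega\frac{dA(a)}{(1-|a|)^2}\le C_\theta\,\tau^{-2}\|M_1w\|_2^2\le C_\theta\,\tau^{-2}\|w\|_2^2 .$$
Finally, $T\in V_{z^N}$ implies $\|g\|_2\le\rho_N\le\|\eta\|_2$, so that $\|w\|_2\le2\|\eta\|_2$. $\square$

## 5 Convergence of Optimal Adaptive Fourier Sums

### 5.1 The Pointwise Estimate

**Theorem 5.1** *Let $f\in L^2$ be real and let $f_N$ be an optimal adaptive Fourier sum. Let $1<q\le2$, and let $T$ be a real trigonometric polynomial of degree at most $m$, where $m\ge0$ is any integer. Then for every $\zeta\in\mathbb T$,*
$$|f_N(\zeta)-T(\zeta)|\le C_q\Big(M_q(f-T)(\zeta)+\sqrt{m\,(\rho_N^2-\rho_{N+1}^2)}\Big).\tag{5.1}$$
*If $m\le\theta N$ with $0<\theta<1$, then also*
$$|f_N(\zeta)-T(\zeta)|\le C_{q,\theta}\big(M_q(f-T)(\zeta)+\|f-T\|_2\big).\tag{5.2}$$

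Fix $\zeta$ and put
$$A=M_q\eta(\zeta)+\sqrt m\,\tau .$$
By (4.1) and Theorem 4.2, it suffices to prove
$$|f_N(\zeta)-T(\zeta)|\le C_qA.\tag{5.3}$$
We may assume $A<\infty$. If $g=0$, then $\eta$ agrees almost everywhere with the continuous function $f_N-T$, and (5.3) is clear. So let $\tau>0$. Then $A>0$, since otherwise $f$ would be constant. Define
$$s=\min\{1,\tau^2/A^2\},\qquad z_d=(1-d)\zeta,\qquad\lambda(d)=1+\log^+(s/d),\quad0<d\le1.$$
The number $s$ is the local scale mentioned in the introduction. It satisfies
$$ms\le1,\qquad A/\tau\le s^{-1/2}.\tag{5.4}$$

Let $\Phi_n$ be the Fejér kernel with Fourier coefficients $(1-|j|/n)_+$. It satisfies $0\le\Phi_n\le CP_{1-1/n}$. Jensen's inequality and the semigroup property of the Poisson kernel give
$$P[|\Phi_n*\phi|^q](r\zeta)\le C\,P[|\phi|^q]\big((1-\tfrac1n)r\zeta\big).\tag{5.5}$$

We first estimate the error along the radius.

**Lemma 5.2** *For $0<d\le1$ we have $P[|g|^q](z_d)^{1/q}\le C_qA\,\lambda(d)$.*

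**Proof** For $m\ge1$ let $\sigma$ be convolution with $2\Phi_{2m}-\Phi_m$. This operator reproduces trigonometric polynomials of degree at most $m$ and commutes with $\Pi$. For $m=0$ let $\sigma=0$. Since $\Pi(\overline BT)$ is a polynomial of degree at most $m$, which is zero for $m=0$, we have
$$g=\sigma g+\Pi\phi,\qquad\phi=\overline B\eta-\sigma(\overline B\eta).$$
By (5.5), $M_q\phi(\zeta)\le CA$.

Let $m\geq1$ and $\varrho=1-1/(2m)$. On the circle $|z|=\varrho$ we have $|g|\le\sqrt{2m}\,\tau$, and hence $|\sigma g|\le3\sqrt{2m}\,\tau$. As $\sigma g$ is an algebraic polynomial of degree less than $2m$,
$$\|\sigma g\|_\infty\le3\varrho^{-2m}\sqrt{2m}\,\tau\le CA .$$

For $a\in\mathbb D$ we have $\Pi(\phi\circ b_a^{-1})=(\Pi\phi)\circ b_a^{-1}-(\Pi\phi)(a)$. The M. Riesz theorem thus gives
$$P[|\Pi\phi-(\Pi\phi)(a)|^q](a)\le C_q\,P[|\phi|^q](a).$$
Altogether,
$$P[|g-g(z_d)|^q](z_d)^{1/q}\le C_qA,\qquad0<d\le1.\tag{5.6}$$
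Cauchy's formula for $g\circ b_{z_d}^{-1}$ then yields $d\,|g'(z_d)|\le C_qA$.

For $d\ge s$ we have $|g(z_d)|\le A$. Indeed, if $s<1$, then $|g(z_d)|\le\tau/\sqrt s=A$, and if $s=1$, then $g(z_d)=g(0)=0$. For $d<s$, integration of $g'$ gives $|g(z_d)|\le C_qA\lambda(d)$. Combining these bounds with (5.6) proves the lemma. $\square$

Next we show that $|B|$ is close to one below the scale $s$.

**Lemma 5.3** *For $0<d\le s$ we have $1-|B(z_d)|^2\le C_q\,(d/s)^{1/4}$.*

**Proof** We may assume $d\le1/2$. The function $H=U+A$ is positive and harmonic in $\mathbb D$, and Lemma 5.2 gives $H(z_y)\le C_qA\lambda(y)$. We claim that
$$\tau\le C\sqrt{1-|a|}\;H(a)\qquad\text{whenever }|B(a)|\le1/12.\tag{5.7}$$
If $m(1-|a|)\le1/2$, then $|a|^m\ge1/2$ and Lemma 4.1 applies. Otherwise $\tau\le A/\sqrt m\le A\sqrt{2(1-|a|)}$. This proves (5.7).

Let $\mathcal G(z,a)=-\log|b_a(z)|$ be the Green function of $\mathbb D$. The function $\chi_{1/12}\circ B$ vanishes on $\mathbb T$, and $1-|\xi|^2\le-2\chi_{1/12}(\xi)$ for $|\xi|\le1$. Green's formula, (4.4), the Schwarz-Pick lemma and (5.7) imply
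$$1-|B(z_d)|^2\le C\int_{\{|B|\le1/12\}}\frac{\mathcal G(z_d,a)}{(1-|a|)^2}\,dA(a)\le\frac C\tau\int_{\mathbb D}\frac{\mathcal G(z_d,a)\,H(a)}{(1-|a|)^{3/2}}\,dA(a).$$

We evaluate the means over circles. Let $r=1-d$ and $\varrho=1-y\in(0,1)$, and put $\nu=\min\{r,\varrho\}/\max\{r,\varrho\}$. Comparison of Fourier coefficients gives
$$\mathcal G(r\zeta,\varrho\xi)=\frac12\int_{r\varrho}^{\nu}P_{x\zeta}(\xi)\,\frac{dx}x,\qquad\xi\in\mathbb T .$$
Hence the mean of $\mathcal G(z_d,\cdot)H$ over the circle $|a|=\varrho$ equals
$$\frac12\int_{r\varrho}^\nu H(x\varrho\zeta)\,\frac{dx}x\le C_qA\,\lambda(y)\log\frac1{\max\{r,\varrho\}}\le C_qA\,\lambda(y)\min\{d,y\}.$$
Here we used that $\lambda$ is nonincreasing and that $d\le1/2$.

For $y\le d$ we have $\lambda(y)\le C(s/y)^{1/4}$, and for $y\ge d$ we have $\lambda(y)\le C(s/d)^{1/4}$. Therefore
$$1-|B(z_d)|^2\le C_q\frac A\tau\int_0^1\min\{d,y\}\,y^{-3/2}\lambda(y)\,dy\le C_q\frac A\tau\,(sd)^{1/4}.$$
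Now apply (5.4). $\square$

**Proof of Theorem 5.1** The real function $u=f_N-T$ lies in $V_I$ with $I=z^mB$. By (2.2), $|u|\le|\eta|+2|g|$. Lemma 5.2 thus gives
$$P[|u|^q](z_d)^{1/q}\le C_qA\lambda(d).$$
In particular, $|P[u](z_s)|\le C_qA$. For $d\le s$, Lemma 5.3 and (5.4) give
$$1-|I(z_d)|^2\le2md+1-|B(z_d)|^2\le C_q(d/s)^{1/4}.$$
Since $u$ is continuous on $\mathbb T$, Lemma 2.3 yields
$$|u(\zeta)-P[u](z_s)|\le C_qA\int_0^s\Big(1+\log\frac sd\Big)\Big(\frac ds\Big)^{1/(4q')}\,\frac{\mathrm dd}d\le C_qA .$$
This proves (5.3). $\square$

### 5.2 Uniform and Almost Everywhere Convergence

**Theorem 5.4** *Let $f\in L^2$ be real, and for each $N$ let $f_N$ be any optimal adaptive Fourier sum.*

1. *If $f\in L^p$ with $2\le p\le\infty$, and $0<\theta<1$, then*
$$\|f-f_N\|_p\le C_\theta\,E_{\theta N}(f)_p .$$
*In particular, $f_N\to f$ uniformly if $f$ is continuous.*
2. *For $1<q\le2$ we have $\sup_N|f_N|\le C_qM_qf$ everywhere. Hence $\|\sup_N|f_N|\|_p\le C_p\|f\|_p$ for $1<p\le\infty$.*
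3. *Let $\zeta=e^{it_0}$ and $y\in\mathbb R$. Suppose that for some $1<q\le2$,*
$$\frac1{2h}\int_{t_0-h}^{t_0+h}|f(e^{it})-y|^q\,dt\to0\qquad(h\to0).$$
*Then $f_N(\zeta)\to y$. In particular, $f_N\to f$ almost everywhere and at every point of continuity.*
4. *If $K,\alpha>0$ and $E_m(f)_\infty\le Km^{-\alpha}$ for all $m\ge1$, then*
$$\|f-f_N\|_\infty\le C\,K^{1/(2\alpha+1)}\,\rho_N^{\,2\alpha/(2\alpha+1)} .$$

**Proof** 1. Take $L^p$ norms in (5.2) with $q=3/2$. The operator $M_{3/2}$ is bounded on $L^p$ uniformly for $p\ge2$, and $\|f-T\|_2\le\|f-T\|_p$.

2. Take $m=0$ and $T=0$ in (5.1). For the norm estimate choose $q<p$.

3. Let $\varepsilon>0$ and $\phi=f-y$. The hypothesis implies $P[|\phi|^q](r\zeta)\to0$ as $r\to1$. Choose $r_0<r_1<1$ such that $P[|\phi|^q](r\zeta)\le\varepsilon^q$ for $r\ge r_0$. Let $T=\Phi_n*f$, so that $T-y=\Phi_n*\phi$.

For large $n$, (5.5) gives $P[|T-y|^q](r\zeta)\le C\varepsilon^q$ for all $r\ge r_1$. Hence $|T(\zeta)-y|\le C\varepsilon$, and
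$$P[|f-T|^q](r\zeta)^{1/q}\le C\varepsilon,\qquad r\ge r_1.$$
For large $n$ the last inequality also holds for $r<r_1$, because $\|f-T\|_q\to0$. Fix such an $n$. Since $\rho_N\to0$, (5.1) gives $\limsup_N|f_N(\zeta)-y|\le C_q\varepsilon$.

4. By (5.1) with $q=2$,
$$\|f-f_N\|_\infty\le C\big(E_m(f)_\infty+\sqrt m\,\rho_N\big)\qquad\text{for every }m.$$
We may assume $\rho_N>0$, and we have $\rho_N\le K$. Choose $m=\lceil(K/\rho_N)^{2/(2\alpha+1)}\rceil$. $\square$

**Remark 5.5** The results also cover the analytic problem of [12], in which all zeros are free. Let $\varphi\in H^2$, and let $r_N$ be a best $H^2$ approximation of $\varphi$ from the union of the spaces $K_B$ with $\deg B=N$. The corresponding $B$ is optimal for both $2\operatorname{Re}(z\varphi)$ and $2\operatorname{Im}(z\varphi)$. The optimal sums are $2\operatorname{Re}(zr_N)$ and $2\operatorname{Im}(zr_N)$. Thus $r_N\to\varphi$ almost everywhere, and
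$$\|\varphi-r_N\|_\infty\le C_\theta\|\varphi-S\|_\infty$$
for every algebraic polynomial $S$ of degree at most $\theta N-1$.

## 6 Examples

**Example 1** We show that (1.1) fails for $\theta=1$. Let $\Lambda_n\sim4\pi^{-2}\log n$ be the Lebesgue constant of $S_n$. We claim that for each $N$,
$$\sup\frac{\|f-f_N\|_\infty}{E_N(f)_\infty}\ge\Lambda_{2N}-1,\tag{6.1}$$
where the supremum is taken over continuous real $f$ with $E_N(f)_\infty>0$.

Let $\eta$ be continuous and real with $\|\eta\|_\infty\le1$, and put $f^\varepsilon=\cos Nt+\varepsilon\eta$. Then $E_N(f^\varepsilon)_\infty\le\varepsilon$. Let $B^\varepsilon$ be optimal for $f^\varepsilon$, with denominator $Q^\varepsilon$.

The $L^2$ distance from $\cos Nt$ to $V_{B^\varepsilon}$ is at most $2\varepsilon$. By (2.2), the first $N$ Taylor coefficients of $B^\varepsilon$ tend to zero as $\varepsilon\to0$. Every locally uniform limit of $B^\varepsilon$ is a Blaschke product of degree at most $N$, and hence a unimodular multiple of $z^N$. By Hurwitz's theorem all zeros of $B^\varepsilon$ tend to $0$, so that $Q^\varepsilon\to1$.

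The function $u^\varepsilon=(f^\varepsilon_N-\cos Nt)/\varepsilon$ lies in $V_{z^NB^\varepsilon}$ and satisfies $\|u^\varepsilon\|_2\le2$. Thus $|Q^\varepsilon|^2u^\varepsilon$ is a bounded family of trigonometric polynomials of degree at most $2N$. Along a sequence $\varepsilon\to0$, $u^\varepsilon$ converges uniformly to such a polynomial $u$. By Lemma 2.2,
$$\eta-u^\varepsilon\perp z^j/|Q^\varepsilon|^4,\qquad|j|\le2N.$$
Hence $u=S_{2N}\eta$, and along this sequence
$$\varepsilon^{-1}\|f^\varepsilon-f^\varepsilon_N\|_\infty\to\|\eta-S_{2N}\eta\|_\infty\ge\|S_{2N}\eta\|_\infty-1 .$$
Taking the supremum over $\eta$ proves (6.1).

**Example 2** Consider $f=\sum_{k\ge1}k^{-2}\sin kt$, the second example in [12]. Here $E_m(f)_\infty\le1/m$. By Widom [18], the singular values of the Hankel matrix $((j+k+1)^{-2})_{j,k\ge0}$ are $O(e^{-c\sqrt N})$ for some $c>0$. The AAK theorem, used as in [12, (3.8)], gives the same bound for $\rho_N$. By part 4 of Theorem 5.4,
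$$\|f-f_N\|_\infty\le C\rho_N^{2/3}=O\big(e^{-\frac23c\sqrt N}\big).$$
The root-exponential convergence is therefore uniform, including at the singular point $t=0$.

**Example 3** For $f=\sum_{k\ge1}k^{-1}\sin kt$, the sums computed in [12] show a Gibbs phenomenon. By part 3 of Theorem 5.4, the optimal sums converge at every $t\in(0,2\pi)$. By Theorem 3.1, every locally optimal sum satisfies $\|f_B\|_\infty\le\Lambda_1\pi/2$. Its overshoot is therefore at most $(\Lambda_1-1)/2<0.218$ times the height of the jump, for every $N$.

## 7 Conclusion

Choosing the zeros optimally in $L^2$ does more than reduce the $L^2$ error. It removes the logarithmic loss of classical Fourier sums in the uniform norm, at the price of comparing with degree $\theta N$ for some $\theta<1$. It also gives convergence at every Lebesgue point of exponent $q>1$.

The results of Sect. 3 need only the first order conditions, so they apply to every local minimizer. The proof of Theorem 5.1 uses global optimality. It does not cover the zeros produced by the AAK algorithm or the greedy algorithm of [12]. We have not optimized its constants, and we do not know whether it remains true for $q=1$.
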